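\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ocal}{\mathcal O}
\title{\bfseries Information--Computation Inversion Beyond Repair:\\
An Equivalence with One-Way Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A finer observation can raise the finite-run risk of a pseudo-marginal chain,
and a better kernel can undo the increase. We determine how far both effects
extend for polynomial-size simulators and procedures. A procedure starts from
one posterior draw of the entire latent state, and its squared error for an
event is averaged over the prior predictive law. If one-way functions secure
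against polynomial-size circuits exist, every model has a refinement under
which every polynomial-size exact procedure has asymptotically twice the
Bayes risk of the original observation. No larger factor is possible. The
conclusion persists when the added likelihood is nearly constant outside an
event of exponentially small probability. If such functions do not exist, a
reversible kernel removes the inversion in any polynomial-size model, up to a
vanishing error along infinitely many sizes. The worst risk ratio that
survives all repairs is therefore exactly two or exactly one. The main step
builds, from any one-way function, an approximate erasure channel whose
erasures cannot be predicted from its own random bits.
\end{abstract}

\section{Introduction}

More data cannot increase the Bayes risk. They can increase the risk of a
posterior estimate computed in finite time. Xu (2026) calls this
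information--computation inversion. For a bootstrap pseudo-marginal chain run
for ten steps, that paper proves a risk increase above $0.025$ at every fixed
particle count. It also certifies a setting in which selective coupling of
auxiliary variables brings the fine risk back below a coarse benchmark. Both
results concern specified kernels. They leave open whether an inversion can
survive every efficient change of estimator, proposal and coupling.

Cryptography already limits posterior computation in two ways. One-way
functions make some posteriors hard to sample from the data alone
(Impagliazzo and Luby, 1989; Gupta et al., 2024). That obstruction concerns
finding a first draw, which a stationary chain already has. One-way functions
also give maps for which a second preimage is hard to find (Naor and Yung,
1989; Rompel, 1990). This can immobilize a chain that must exhibit a latent
state at each move. It does not constrain a chain on the parameter alone, or
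a Rao--Blackwellized average. A bound for those procedures requires that even
the existence of another explanation of the data be hard to recognize.

The first question here is how large and how persistent an inversion can be.
Section~\ref{sec:lower} assumes one-way functions and appends one observation
to an arbitrary model. Every polynomial-size exact procedure started from one
posterior draw then returns essentially its initial event value. Its risk is
asymptotically twice the original Bayes risk. The procedure may be designed
for the model and may read the simulator's code. The new posterior can be made
almost identical to the old one, so approximating it is no harder than before.

The appended observation comes from a channel that occasionally reveals the
event and otherwise hides it. Commitments with indistinguishable binding and
hiding modes are classical (Damg{\aa}rd and Nielsen, 2002; Bellare et al.,
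2009). There the mode is known to whoever generates the key. A posterior draw
of the latent state exposes all such randomness, so our mode must stay
unpredictable when every random bit is known. Obtaining this from an arbitrary
one-way function is the main technical contribution. The proof uses hashing,
the hardness amplification of O'Donnell (2004), and secret sharing.

The second question is when repair is always possible.
Section~\ref{sec:repair} turns any preimage finder into an exactly reversible
kernel with an explicit risk bound. The two results combine into a dichotomy.
The worst risk ratio that no polynomial-size exact procedure can reduce is two
if one-way functions exist, and one otherwise.

\section{Exact procedures and finite-run risk}

\subsection{Seeds and total risk}

A model consists of a random bit string $U$, called the seed, an event
indicator $H=H(U)$, an observation $F=F(U)$, and a coarsening $C$ that is a
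function of $F$. The seed contains the parameter and all latent randomness.
For an observation $Y$, put
\[
 p_Y=\E(H\mid Y),\qquad V_Y=\E(H-p_Y)^2 .
\]

\begin{definition}[Procedure]
Let $U_0$ be a draw from the law of $U$ given $F$, conditionally independent
of $U$, and put $H_0=H(U_0)$. A procedure reports a value $A\in[0,1]$ computed
from $U_0$ and independent randomization. It is \emph{exact} if
$\E(A\mid F)=p_F$. Its total risk and its support error are
\[
 J_F(A)=\E(A-H)^2,\qquad
 \beta(A)=\E\bigl[\,|A-p_F|\,\one\{p_F\in\{0,1\}\}\bigr].
\]
\end{definition}

The procedure knows the data, because $F(U_0)=F$. Conditional independence
gives the decomposition used by Xu (2026),
\begin{equation}
 J_F(A)=V_F+\E(A-p_F)^2 . \label{eq:risk}
\end{equation}
A variable in $[0,1]$ with mean $p$ has variance at most $p(1-p)$. Every exact
procedure therefore satisfies
\begin{equation}
 \beta(A)=0,\qquad J_F(A)\leq2V_F\leq2V_C . \label{eq:ceiling}
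\end{equation}
The value $2V_F$ is attained by $A=H_0$. This is the factor two familiar from
the nearest-neighbor rule (Cover and Hart, 1967). Since $U_0$ and $U$ have the
same law, we may take $U_0=U$ in expectations that involve only $(A,U_0,F)$.

A fixed-length average of event values along a stationary pseudo-marginal
chain is exact (Andrieu and Roberts, 2009). For the matching estimator of Xu
(2026), the stationary extended state consists of one posterior seed and fresh
simulations at the same parameter. For a particle filter, it is obtained by
running a conditional filter around a posterior path (Andrieu et al., 2010).

The condition $\beta(A)=0$ is much weaker than exactness. A
posterior-invariant chain whose initial law is absolutely continuous with
respect to its target never visits an event of posterior probability zero.
Its event average has $\beta(A)=0$ under any stopping rule. This covers
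selective allocation, constant mixtures and budgeted runs from nonstationary
starts.

\subsection{Efficient computation}

All objects are indexed by a size $n$, and \emph{eventually} means for all
sufficiently large $n$. A map is \emph{efficient} if Boolean circuits of size
polynomial in $n$ compute it. Numerical outputs are rational. A randomized map
is efficient if one polynomial bounds the size for every value of its
randomization. A model is efficient if its seed is uniform of polynomial length
and its three maps are efficient. The cost of a procedure includes preparing
its extended state from $U_0$.

Circuits may be chosen separately for each $n$. Thus a bound that holds
eventually for each efficient map also holds eventually for all circuits of a
given polynomial size at once.

An efficient map $f$ on strings of polynomial length is \emph{one-way} if, for
uniform $X$, every efficient map recovers a preimage of $f(X)$ with probability
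$n^{-\omega(1)}$. We use this nonuniform notion throughout.

\section{Observation refinement without repair}
\label{sec:lower}

\subsection{A channel with hidden erasures}

An efficient channel is an efficient map $\Lambda(h,\omega)$ of an input bit
$h$ and a uniform string $\omega$, called its coins. We write $\Lambda(h)$ when
the coins are drawn independently of everything else.

\begin{proposition}[Hidden erasures from any one-way function]
\label{prop:channel}
Suppose one-way functions exist. Let $\delta=2^{-r}$ for an integer $r\geq1$,
and let $0<\eta\leq1/2$, with $1/\delta$ and $1/\eta$ polynomially bounded.
There are an efficient channel $\Lambda$ and a set $\Ocal$ of coin values with
the following properties.
\begin{enumerate}
\item[(i)] The output determines whether $\omega\in\Ocal$. When
$\omega\in\Ocal$, it also determines the input.
\item[(ii)] Eventually, the total variation distance between $\Lambda(0)$ and
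$\Lambda(1)$ is at most $\delta+\eta$.
\item[(iii)] Every efficient $D$ with values in $[-1,1]$ eventually satisfies
\[
 \bigl|\E[D(\omega)\{\one_{\Ocal}(\omega)-\delta\}]\bigr|\leq\eta .
\]
\end{enumerate}
\end{proposition}

The decoding in (i) need not be efficient. Taking $D=1$ shows that $\Ocal$ has
probability within $\eta$ of $\delta$.

A one-way permutation $f$ with a hard-core bit $b$ illustrates the mechanism.
Draw uniform strings $x,z$ and a fair bit $e$, and publish
$(z,\,f(x)\oplus ez,\,b(x))$. The shift by $ez$ is that of Naor (1991). The
first two entries have exactly one other explanation, $(1-e,x')$ with
$f(x')=f(x)\oplus z$. The output reveals $e$ if $b(x')\neq b(x)$ and hides it
otherwise. Deciding between these cases from $(x,z,e)$ amounts to predicting a
hard-core bit.

A general one-way function has preimage sets of unknown and widely varying
sizes, and this argument fails. Supplementary Section~\ref{supp:channel}
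proceeds in four steps. It first constructs a map whose preimage size is
slightly unpredictable even when a preimage is given. Hashing many copies to a
random length then yields a pad that is almost always either determined or
hidden. Recursive majority amplifies the slight uncertainty about which case
holds. Finally, the input is shared along the majority trees and masked by the
pads.

\subsection{Inversion for every efficient exact procedure}

\begin{theorem}[Maximal inversion]
\label{thm:lower}
Suppose one-way functions exist. Fix an integer $a\geq1$ and let
$\delta\in[n^{-a},1/2]$ be a power of two. There is an efficient channel
$\Lambda$ with the following property. For any model with observation $Y$, the
refinement $F=(Y,\Lambda(H))$ eventually satisfies
\begin{equation}
 |V_F-(1-\delta)V_Y|\leq n^{-2a}V_Y, \label{eq:gain}
\end{equation}
and every efficient procedure for $F$ eventually satisfies
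\begin{equation}
 \E|A-H_0|\leq\frac{\beta(A)}{\delta}+n^{-a},\qquad
 J_F(A)\geq2V_F-\frac{2\beta(A)}{\delta}-2n^{-a}. \label{eq:frozen}
\end{equation}
In particular, if $\delta\to0$ and $\beta(A)=0$, then $J_F(A)=2V_Y+o(1)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:channel} with $\eta=n^{-2a}$. The refined seed is
the original seed together with $\omega$. The predictor equal to $H$ on
$\Ocal$ and to $p_Y$ elsewhere is a function of $F$. Hence
$V_F\leq(1-\delta+\eta)V_Y$. By (ii), the channel is a mixture that, with
probability $1-\delta-\eta$, draws from a law not depending on its input.
Disclosing the mixture component can only reduce the Bayes risk, so
$V_F\geq(1-\delta-\eta)V_Y$. This proves \eqref{eq:gain}.

Take $U_0=U$, and condition on the original seed and the procedure's
randomization. Then $|A-H_0|$ is an efficient function of $\omega$. On $\Ocal$
we have $p_F=H_0\in\{0,1\}$. Property (iii) and averaging give
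\[
 \delta\,\E|A-H_0|\leq\E\bigl[|A-H_0|\one_{\Ocal}\bigr]+\eta
 \leq\beta(A)+\eta .
\]
Finally, $|(A-p_F)^2-(H_0-p_F)^2|\leq2|A-H_0|$, so \eqref{eq:risk} gives
\begin{equation}
 |J_F(A)-2V_F|\leq2\,\E|A-H_0| . \label{eq:transfer}
\end{equation}
The remaining claims follow.
\end{proof}

The refinement is strictly informative whenever $V_Y>0$. The theorem also
bounds event flow over a whole run. Consider an efficient run that respects
the posterior support and starts at the event value $H_0$. Let $A=1-H_0$ if it
ever crosses the event boundary, and $A=H_0$ otherwise. Then
\eqref{eq:frozen} bounds the probability of any crossing by $n^{-a}$, whatever
the polynomial length of the run.

In the certified cell model of Xu (2026), the sign observation has
$V_C=21/100$ and the sixteen-cell observation has $V_Y=63/320$. The stationary
coarse bootstrap chain has risk at most $V_C(1+3/B)$ after $B$ steps. Append
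$\Lambda(H)$ to the cell observation, with $\delta\to0$. Every efficient exact
procedure then exceeds the risk of $n$ coarse steps by
\[
 2V_Y-V_C+o(1)=0.18375+o(1).
\]
For a fair event and constant $Y$, the excess tends to $1/4$. By
\eqref{eq:ceiling}, no exact procedure in any model has a larger excess.

A small bias does not remove the effect. Take a fair event, constant $Y$ and
$\delta=1/4$. Then $J_F(A)\geq3/8-8\beta(A)-o(1)$. Since
$\beta(A)\leq\E|\E(A\mid F)-p_F|$, an efficient procedure that matches the
coarse risk $1/4$ has mean absolute bias at least $1/64-o(1)$.

\subsection{A refinement with a nearly constant likelihood}

In Theorem~\ref{thm:lower}, the data settle the event with probability about
$\delta$. For exact procedures, such observations can be made exponentially
rare.

\begin{theorem}[Maximal inversion under a small change of posterior]
\label{thm:soft}
Suppose one-way functions exist and fix an integer $a\geq1$. There is an
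efficient channel $\Lambda'$ with two properties.
\begin{enumerate}
\item[(i)] Eventually, under either input, its log likelihood ratio lies in
$[-n^{-a},n^{-a}]$ with probability at least $1-2^{-n}$.
\item[(ii)] For any model with observation $Y$, every efficient exact procedure
for $F=(Y,\Lambda'(H))$ eventually satisfies $\E|A-H_0|\leq n^{-a}$. Its risk
is $J_F(A)=2V_Y+O(n^{-a})$.
\end{enumerate}
\end{theorem}

Here $|p_F-p_Y|\leq n^{-a}$ except with probability $2^{-n}$. Discarding the
new observation is almost harmless, whereas conditioning on it exactly doubles
the risk. The channel writes $H$ as the majority of many random signs and sends
each sign through Proposition~\ref{prop:channel}. Supplementary
Section~\ref{supp:soft} contains the proof.

\section{Repair from a preimage finder}
\label{sec:repair}

\subsection{A hashed transition with a reverse check}

Let the seed be uniform on $\{0,1\}^q$. Its posterior given $F=f$ is uniform on
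$\Omega_f=\{u:F(u)=f\}$. Let $T$ be the least power of two with $T\geq q+2$.
Draw $t$ uniformly from $\{1,\ldots,T\}$ and $M$ uniformly from
$\mathbb F_2^{T\times q}$. Write $M_t$ for the first $t$ rows of $M$.

A \emph{finder} is any deterministic map $I(f,t,M,v)$ with values in
$\{0,1\}^q$. It succeeds if its output $u'$ satisfies $F(u')=f$ and
$M_tu'=v$. Let $\epsilon_I$ be its probability of failure on the input
$(F(U),t,M,M_tU)$.

From $u\in\Omega_f$, draw $t$, $M$ and a uniform $v\in\mathbb F_2^t$. Propose
$u'=I(f,t,M,v)$. Move to $u'$ if this call succeeds and
\[
 I(f,t,M,M_tu)=u .
\]
Otherwise stay at $u$. Hashing followed by a preimage search is the approximate
sampler of Impagliazzo and Luby (1989). The displayed condition is a reverse
check of the kind used on manifolds by Zappa et al.\ (2018). It makes the
kernel exact however poorly the finder performs.

\begin{theorem}[Risk of the hashed kernel]
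\label{thm:repair}
For every finder and every observation $f$, this kernel is reversible for the
posterior on $\Omega_f$. The event average $A$ over $B$ transitions from $U_0$
is exact, and
\begin{equation}
 J_F(A)\leq V_F+24T\epsilon_I+\frac{96T}{B}. \label{eq:repair}
\end{equation}
\end{theorem}

The kernel does not depend on the event. Supplementary
Section~\ref{supp:repair} proves the theorem by a minorization on the seeds
that the finder usually recovers.

\subsection{The worst ratio that survives repair}

Define
\[
 \rho^\star=\sup_{\text{models}}\ \inf_A\ \liminf_{n\to\infty}
 \frac{J_F(A)}{V_C}.
\]
The supremum is over efficient models with $\liminf V_C>0$. The infimum is over
efficient exact procedures for the chosen model.

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
If one-way functions exist, then $\rho^\star=2$. Otherwise $\rho^\star=1$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:ceiling} gives $\rho^\star\leq2$, and a model with $F=C$
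gives $\rho^\star\geq1$. If one-way functions exist, apply
Theorem~\ref{thm:lower} to a fair event with constant $Y=C$, $a=1$ and
$1/n\leq\delta\leq2/n$.

Suppose they do not exist, and fix an efficient model. The map
$(u,t,M)\mapsto(F(u),t,M,M_tu)$ is efficient. By fact (F2) in Supplementary
Section~\ref{supp:tools}, some efficient finder has $\epsilon_I\leq1/(nT)$ for
infinitely many $n$. Take $B=nT$. For these $n$, \eqref{eq:repair} gives
$J_F(A)\leq V_F+120/n\leq V_C+120/n$.
\end{proof}

\section{Discussion}

Under one-way functions, the inversion of Xu (2026) extends from one chain to
every efficient exact procedure, and it reaches the largest size that
\eqref{eq:ceiling} permits. The assumption cannot be weakened. An efficient
model in which any ratio above one survives repair would itself yield a one-way
function, and hence a model with ratio two. Likewise, a repair theorem covering
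all efficient simulators would rule out one-way functions. If such functions
exist, guarantees for selective allocation must use structure in the model.

The channels are artificial, and their polynomial sizes are large. They give
no lower bound for the particular reaction networks studied by Xu (2026). The
construction is nonuniform, because it stores one integer for each $n$. The
lower bounds allow one posterior draw and do not cover ensembles started from
several independent draws. It remains open whether a natural observation
scheme produces the same obstruction.

\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Construction of the channel}
\label{supp:channel}

\subsection{Published results used}
\label{supp:tools}

The reductions behind the first two facts are black-box and apply to circuit
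families.

\begin{description}
\item[(F1)] (H{\aa}stad et al., 1999.) If one-way functions exist, there is an
efficient $G:\{0,1\}^w\to\{0,1\}^\ell$, with $w\geq n$ and $\ell\geq w+3$ a
power of two, such that every efficient test distinguishes the image of a
uniform string from a uniform string with advantage $n^{-\omega(1)}$.

\item[(F2)] (Yao, 1982; Goldreich, 2001, Section 2.3.) Let $f$ be efficient,
$X$ uniform and $c$ constant. If every efficient map eventually fails to find a
preimage of $f(X)$ with probability at least $n^{-c}$, then one-way functions
exist.

\item[(F3)] (Leftover hash lemma; H{\aa}stad et al., 1999.) Let $X$ be uniform
on a set of $2^S$ binary vectors, and let $M$ be an independent uniform binary
matrix with $t$ rows. Then $(M,MX)$ is within total variation
$\frac12 2^{(t-S)/2}$ of uniform.

\item[(F4)] (Hard-core lemma; Impagliazzo, 1995.) There is an absolute constant
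$c$ with the following property. Let $0<\gamma,\epsilon\leq1/2$. Suppose every
circuit of size $s$ differs from a function $\sigma:\{0,1\}^b\to\{-1,1\}$ on at
least a fraction $\gamma$ of inputs. Then some $\mu:\{0,1\}^b\to[0,1]$ has
$\E\mu\geq\gamma$ and $|\E(\mu\sigma D)|\leq\epsilon$ for all sign-valued
circuits $D$ of size at most $(\gamma\epsilon)^cs$.
\end{description}

A circuit with values in $[-1,1]$ is an average of sign-valued circuits of
polynomially related size, obtained by thresholding. We apply (F4) to such
circuits as well. The rest of this section assumes that one-way functions
exist. Logarithms in this section have base two.

\subsection{A preimage size that is hard to estimate from a preimage}

Take $G$ from (F1). Let $x=(i,e,y,z)$, where $i\in\{1,\ldots,\ell\}$,
$e\in\{0,1\}$, $y\in\{0,1\}^w$ and $z\in\{0,1\}^\ell$. This string has length
$d=\log\ell+1+w+\ell\geq n$. Writing $z_{\leq i}$ for a prefix, set
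\[
 g(x)=\begin{cases}(i,z_{\leq i}),&e=0,\\(i,G(y)_{\leq i}),&e=1,\end{cases}
 \qquad s(x)=\log|g^{-1}(g(x))| .
\]
The branch $e=0$ supplies a preimage of every output. The same device appears
for second-preimage search in Haitner et al.\ (2015).

For a string $v$ of length $i$, let $W(v)=2^i\Pr\{G(y)_{\leq i}=v\}$ with $y$
uniform. Counting the two branches gives, when $g(x)=(i,v)$,
\[
 s(x)=w+\ell-i+\log\{1+W(v)\}\in[w,d].
\]

\begin{lemma}[Residual error for the preimage size]
\label{lem:size}
Let $x$ be uniform. Every efficient randomized predictor $P$ eventually
satisfies $\E\{P(x)-s(x)\}^2\geq1/(240d)$.
\end{lemma}

\begin{proof}
Given $v$ of length $i$, extend it uniformly to $z$, draw $y$ uniformly, and
put $\widehat s(v)=P(i,0,y,z)-(w+\ell-i)$. Say that $\widehat s$ errs at $v$ if
$|\widehat s(v)-\log\{1+W(v)\}|\geq1/2$. Define
\[
 \mathcal E=\sum_{1\leq|v|\leq\ell}2^{-|v|}\Pr(\widehat s\text{ errs at }v).
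\]
The branch $e=0$ alone contributes at least $\mathcal E/(8\ell)$ to the
mean-squared error of $P$.

Consider the test that accepts an $\ell$-bit string if $\widehat s(v)>5/2$ at
some nonempty prefix $v$. Along a uniform string, $W$ is a nonnegative
martingale started at one. Acceptance requires an error or a prefix with $W>3$.
The maximal inequality bounds its probability by $\mathcal E+1/3$.

Along $G(y)$, the final value of $W$ is at least $2^{\ell-w}\geq8$, and each
bit at most doubles $W$. The first prefix with $W\geq7$ therefore exists and
has $W<14$. It equals a given $v$ with probability at most $14\cdot2^{-|v|}$.
The test accepts unless $\widehat s$ errs there, so it accepts with probability
at least $1-14\mathcal E$.

The advantage is at least $2/3-15\mathcal E$. By (F1) it is eventually at most
$1/6$. Hence $\mathcal E\geq1/30$, and $\ell\leq d$ completes the proof.
\end{proof}

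\subsection{A pad that is either determined or hidden}

Let $L\geq16nd^2$ be a polynomially bounded power of two. Put
$m=\lfloor L^2/(8nd^2)\rfloor$, so that $L\leq L^2/(16nd^2)\leq m\leq L^2$. Let
$X=(x_1,\ldots,x_m)$ have independent uniform blocks, and write
\[
 g^m(X)=(g(x_1),\ldots,g(x_m)),\qquad S=\sum_{i=1}^m s(x_i).
\]
Given $g^m(X)$, the string $X$ is uniform on a set of size $2^S$.

Put $t_0=\lfloor\E S\rfloor-L/2$, which is positive because $S\geq m\geq L$.
This is the stored integer mentioned in the Discussion. Independently of $X$,
draw $t$ uniformly from $\mathcal T=\{t_0,\ldots,t_0+L-1\}$. Then draw uniform
binary matrices $M$ and $N$ with $md$ columns and with $t$ and $2$ rows,
respectively. Call $(X,t,M,N)$ a \emph{leaf}. Its public part and status are
\[
 Z=(g^m(X),t,M,N,MX),\qquad
 \sigma(X,t)=\begin{cases}1,&S\leq t,\\-1,&S>t.\end{cases}
\]
Its \emph{pad} is $NX$, regarded as an element of the field $\mathbb F_4$. The
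leaf is \emph{open} if $\sigma=1$ and \emph{closed} otherwise. It is
\emph{defective} if it is open and another string has the same values of $g^m$
and $M$ as $X$. Both the status and defectiveness are functions of $Z$.

\begin{lemma}[Statistical and computational properties of a leaf]
\label{lem:leaf}
\leavevmode
\begin{enumerate}
\item[(a)] A leaf is defective with probability at most $2/L$.
\item[(b)] Replacing the pad by an independent uniform element whenever the
leaf is closed changes the joint law of $Z$ and the pad by at most $7/L$ in
total variation.
\item[(c)] Eventually, $|\E\sigma|\leq5/L$.
\item[(d)] Every efficient sign-valued $D$ eventually satisfies
$\Pr\{D(X,t)\neq\sigma(X,t)\}\geq d^{-5}$.
\end{enumerate}
\end{lemma}

The bound in (d) does not depend on $L$. The errors in (a)--(c) can therefore
be made small after the amount of amplification has been fixed.

\begin{proof}
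Given $X$ and $t$, a union bound shows that another preimage has the same hash
with probability at most $2^{S-t}$. Since
$L^{-1}\sum_{t\geq S}2^{S-t}\leq2/L$, this proves (a).

Given $g^m(X)$ and $t<S$, fact (F3) places $(M,N,MX,NX)$ within $2^{(t-S)/2}$
of uniform. The same bound holds after the pad is replaced. The two laws thus
differ by at most $2\cdot2^{(t-S)/2}$. Averaging over $t$ gives at most
$2/\{L(1-2^{-1/2})\}<7/L$, which proves (b).

Define $S'=t_0+\#\{t\in\mathcal T:\sigma(X,t)=-1\}$. If $S\in[t_0,t_0+L]$, then
$S'=\lceil S\rceil$. Otherwise $|S-\E S|\geq L/4$, which by Hoeffding's
inequality has probability at most $2\exp\{-L^2/(8md^2)\}\leq2e^{-n}$. Both $S$
and $S'$ are polynomially bounded, so eventually $\E(S'-S)^2\leq2$. Hence
\[
 |\E\sigma|=\Bigl|1-\frac{2(\E S'-t_0)}L\Bigr|
 =\frac2L\bigl|\E S'-\lfloor\E S\rfloor\bigr|
 \leq\frac{2(\sqrt2+1)}L ,
\]
which proves (c).

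For (d), we may take $D$ deterministic. Let $\epsilon$ be its error
probability. The function $\widehat S(X)=t_0+\#\{t\in\mathcal T:D(X,t)=-1\}$ is
efficient. The difference $|\widehat S-S'|$ is at most $L$ and has mean at most
$\epsilon L$. Therefore
\[
 \E(\widehat S-S)^2\leq2\epsilon L^2+4 .
\]
The spaces of centered functions of the separate blocks are orthogonal.
Bessel's inequality gives
\[
 \sum_{i=1}^m\operatorname{Var}\{\E(\widehat S\mid x_i)-s(x_i)\}
 \leq\E(\widehat S-S)^2 .
\]
For some $i$ and some constant $c$, the predictor $\E(\widehat S\mid x_i)-c$ of
$s(x_i)$ thus has mean error zero and mean-squared error at most
$(2\epsilon L^2+4)/m$.

Estimate the conditional mean by averaging $\widehat S$ over $L^4$ independent
draws of the other blocks. Round $c$ to a multiple of $1/L$. Each change adds
at most $L^{-2}\leq1/m$ to the mean-squared error, and the resulting predictor
is efficient. Lemma~\ref{lem:size} now gives
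\[
 \frac1{240d}\leq\frac{2\epsilon L^2+6}{m}
 \leq32nd^2\epsilon+\frac{6}{16nd^2}.
\]
Since $d\geq n$, eventually $\epsilon\geq1/(15360nd^3)\geq d^{-5}$.
\end{proof}

\subsection{Amplification by recursive majority}

Let $\Phi:\{-1,1\}^k\to\{-1,1\}$, with $k=3^j$, be the depth-$j$ tree of
three-input majority gates. Take $k$ independent leaves. Write $R_i$ for the
pair $(X,t)$ of leaf $i$ and $\sigma_i=\sigma(R_i)$. The next lemma is the
amplification argument of O'Donnell (2004), in the hybrid form of Healy et al.\
(2006). We include the proof because $\sigma$ is only approximately balanced.

\begin{lemma}[Unpredictability of the root]
\label{lem:majority}
Let $k$ be polynomially bounded. Every efficient $D$ with values in $[-1,1]$
eventually satisfies
\[
 |\E\{D(R_1,\ldots,R_k)\Phi(\sigma_1,\ldots,\sigma_k)\}|
 \leq\eta_0:=\frac kL+\Bigl\{(3/4)^jd^5+\frac{6k}L\Bigr\}^{1/2}.
\]
\end{lemma}

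\begin{proof}
Apply Lemma~\ref{lem:leaf}(d) and (F4) with $\gamma=d^{-5}$ and $\epsilon=1/L$.
Eventually there is a function $\mu$ such that $\xi=(1-\mu)\sigma$ satisfies
$|\E\{(\sigma-\xi)D'\}|\leq1/L$ for every $[-1,1]$-valued circuit $D'$ no
larger than $D$, including the constant one. Put $\kappa=\E\xi$ and
$\alpha=\E\xi^2$. Then $|\kappa|\leq6/L$ and
$\alpha\leq\E(1-\mu)\leq1-d^{-5}$.

Extend $\Phi$ multilinearly to $[-1,1]^k$. Its $i$th partial derivative has
absolute value at most one and does not depend on coordinate $i$. Replace
$\sigma_i$ by $\xi_i=\xi(R_i)$, one coordinate at a time. With the other leaves
and any randomization fixed, $D$ is a circuit in $R_i$, so each replacement
changes $\E(D\Phi)$ by at most $1/L$. By Cauchy--Schwarz, it remains to show
\[
 \E\Phi(\xi_1,\ldots,\xi_k)^2\leq(3/4)^jd^5+6k/L .
\]

Given the leaves, draw independent signs $\chi_i,\chi_i'$, each with mean
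$\xi_i$. The left side equals $\E\{\Phi(\chi)\Phi(\chi')\}$. Unconditionally,
the pairs $(\chi_i,\chi_i')$ are independent with mass function
$\{1+\kappa(\chi_i+\chi_i')+\alpha\chi_i\chi_i'\}/4$. Setting $\kappa=0$ changes
each pair law by $|\kappa|/2$ in total variation. It changes the expectation by
at most $k|\kappa|\leq6k/L$.

The majority of signs $a,b,c$ is $(a+b+c-abc)/2$. One level therefore maps
balanced pairs with correlation $\alpha$ to balanced pairs with correlation
$\alpha'=(3\alpha+\alpha^3)/4$. For $0\leq\alpha<1$,
\[
 \frac{\alpha'}{1-\alpha'}
 =\frac{\alpha}{1-\alpha}\cdot\frac{3+\alpha^2}{4+\alpha+\alpha^2}
 \leq\frac34\cdot\frac{\alpha}{1-\alpha}.
\]
The initial odds are at most $d^5$. The correlation at the root is thus at most
$(3/4)^jd^5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:channel}}

Let $j$ be the least integer with $(3/4)^jd^5\leq\eta^2/8$, and put $k=3^j$.
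Let $L$ be the least power of two with $L\geq\max\{16nd^2,\,48rk/\eta^2\}$.
Both $k$ and $L$ are polynomially bounded, and
\begin{equation}
 \eta_0+\frac{14rk}{L}\leq\frac\eta2+\frac{15\eta^2}{48}\leq\eta .
 \label{eq:errors}
\end{equation}

We share the input by the formula construction of Benaloh and Leichter (1990),
with the scheme of Shamir (1979) at each gate. Regard $h$ as an element of
$\mathbb F_4$. Draw $r$ uniform elements conditioned to sum to $h$, and place
them at the roots of $r$ ternary trees of depth $j$. A node with value $v$
draws a fresh uniform $c\in\mathbb F_4$. Its children receive $v+c\lambda$ for
the three nonzero elements $\lambda$. The values at the $rk$ terminal nodes are
the shares.

Call a set of terminal nodes \emph{qualified} if $\Phi=1$ in every tree when
its members are assigned $1$ and the others $-1$. Any two children determine
their parent's value, so a qualified set of shares determines $h$.

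The law of an unqualified set of shares does not depend on $h$. To see this,
suppose a node evaluates to $-1$. At least two of its children evaluate to
$-1$. By induction, the observed shares beneath those two have laws that do not
depend on their values. The third child's value is uniform whatever the
parent's value. The law of the observed shares beneath the node therefore does
not depend on its value. An unqualified set has such a root, and the other
$r-1$ root values are jointly uniform whatever $h$ is.

Attach an independent leaf to each terminal node, and define
\[
 \Lambda(h)=\bigl(Z_i,\ \text{share}_i+\text{pad}_i\bigr)_{i=1}^{rk}.
\]
This channel is efficient. In particular, it never computes a status. Let $O$
be the event that the open leaves form a qualified set. Let $\Ocal$ be the
event that $O$ occurs and no leaf is defective.

\emph{Property (i).} The event $\Ocal$ is a function of the public parts. On
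$\Ocal$, the public part of each open leaf determines its string $X$, hence its
pad. The output then determines a qualified set of shares, and so determines
$h$.

\emph{Property (iii).} Let $\Phi_1,\ldots,\Phi_r$ be the values of $\Phi$ at
the statuses of the $r$ trees. Telescoping gives
\[
 \one_O-2^{-r}=\sum_{i=1}^r2^{-i}\Phi_i\prod_{i'>i}\frac{1+\Phi_{i'}}2 .
\]
In term $i$, condition on all coins except the pairs $(X,t)$ of tree $i$. The
product becomes a constant in $[0,1]$, and Lemma~\ref{lem:majority} applies.
Thus $|\E\{D(\one_O-\delta)\}|\leq\eta_0$. By Lemma~\ref{lem:leaf}(a),
replacing $O$ by $\Ocal$ adds at most $2rk/L$. Now use \eqref{eq:errors}.

\emph{Property (ii).} Replace the pads of all closed leaves by independent
uniform elements. For each input, Lemma~\ref{lem:leaf}(b) shows that the output
law changes by at most $7rk/L$. In the modified channel, condition on leaves
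for which $O$ fails. The masked shares at closed leaves are independent and
uniform, and the remaining shares form an unqualified set. The conditional
output law does not depend on $h$. The original output laws therefore differ by
at most
\[
 \Pr(O)+14rk/L\leq\delta+\eta_0+14rk/L\leq\delta+\eta .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:soft}}
\label{supp:soft}

Choose $r$ with $n^{2a+4}\leq2^r<2n^{2a+4}$. Put $\delta=2^{-r}$,
$\eta=\delta^2n^{-a}$ and $Q=2^r-1$, which is odd. On input $h$, draw a uniform
$\zeta\in\{-1,1\}^Q$ and negate it if necessary so that $\sum_i\zeta_i$ has the
sign of $2h-1$. Send each $\zeta_i$, encoded as a bit, through an independent
copy of the channel in Proposition~\ref{prop:channel}. The $Q$ outputs form
$\Lambda'(h)$.

\emph{The likelihood ratio.} Give $h$ the fair law, so that $\zeta$ is uniform.
Put $\varrho=\E(2h-1\mid\Lambda')$. The likelihood ratio is
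$(1+\varrho)/(1-\varrho)$. By Proposition~\ref{prop:channel}(ii), each copy is
a mixture that, with probability $1-2\delta$, draws from a law not depending on
its input. Let $\mathcal I$ be the set of copies that use the other component.
It is independent of $\zeta$. The output is conditionally independent of
$\zeta$ given $(\mathcal I,\zeta_{\mathcal I})$. Hence
\[
 \varrho=\E(\varrho^*\mid\Lambda'),\qquad
 \varrho^*=\E\Bigl(\operatorname{sign}\sum_i\zeta_i
 \Bigm|\mathcal I,\zeta_{\mathcal I}\Bigr).
\]
Suppose $|\mathcal I|<n$, and put $b=|\sum_{i\in\mathcal I}\zeta_i|$. By
symmetry, $|\varrho^*|$ is the probability that the remaining signs have sum in
$(-b,b]$. This interval contains at most $b$ possible values, each of
probability at most $(Q-n)^{-1/2}$. Thus $|\varrho^*|\leq n(Q-n)^{-1/2}$.

Also $\Pr(|\mathcal I|\geq n)\leq(2\delta Q)^n/n!\leq2^n/n!$. Markov's
inequality for $\Pr(|\mathcal I|\geq n\mid\Lambda')$ gives
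\[
 |\varrho|\leq n(Q-n)^{-1/2}+2^{-n}=O(n^{-a-1})
\]
outside an event of probability $4^n/n!$. Conditioning on either input at most
doubles that probability. This proves (i). Bayes' formula then gives
$V_Y-V_F=\E(p_F-p_Y)^2=O(n^{-2a})$.

\emph{The risk.} Take $U_0=U$, and let $\Ocal_i$ be the event $\Ocal$ for copy
$i$. By Proposition~\ref{prop:channel}(i), the statistic
$\sum_i\zeta_i\one_{\Ocal_i}$ is a function of $F$. Exactness gives
\[
 \sum_{i=1}^Q\E\{(H_0-A)\zeta_i\one_{\Ocal_i}\}=0 .
\]
With everything else fixed, $(H_0-A)\zeta_i$ is an efficient function of the
coins of copy $i$ with values in $[-1,1]$. By
Proposition~\ref{prop:channel}(iii),
\[
 \delta\,\E\Bigl\{(H_0-A)\sum_i\zeta_i\Bigr\}\leq Q\eta .
\]
The sum $\sum_i\zeta_i$ is at least $1$ when $H_0=1$ and at most $-1$ when
$H_0=0$. Since $A\in[0,1]$, the integrand is at least $|H_0-A|$. Therefore
$\E|A-H_0|\leq Q\eta/\delta\leq n^{-a}$. Equation~\eqref{eq:transfer} completes
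the proof. \qed

\section{Proof of Theorem~\ref{thm:repair}}
\label{supp:repair}

Fix $f$ and write $K$ for the kernel. Given $(t,M)$, let
\[
 \mathcal R=\{u\in\Omega_f:I(f,t,M,M_tu)=u\}.
\]
A move from $u$ to $u'$ is proposed and accepted exactly when
$u,u'\in\mathcal R$ and $v=M_tu'$. Thus
\[
 K(u,u')\geq\E\bigl[2^{-t}\one\{u,u'\in\mathcal R\}\bigr],
\]
with equality when $u\neq u'$. The kernel is symmetric, hence reversible for
the uniform law on $\Omega_f$. Its stationary averages are exact.

Put $t_f=\lceil\log_2|\Omega_f|\rceil+2\leq T$, so that
$4|\Omega_f|\leq2^{t_f}<8|\Omega_f|$. Call $u\in\Omega_f$ \emph{bad} if the
finder fails on $(f,t_f,M,M_{t_f}u)$ with probability greater than $1/12$ over
$M$. Call it \emph{good} otherwise. Let $b_f$ be the fraction of bad seeds.
Since $t=t_F$ with probability $1/T$, Markov's inequality gives
$\E b_F\leq12T\epsilon_I$.

At $t=t_f$, another member of $\Omega_f$ has the same hash as $u$ with
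probability at most $1/4$. If there is none and the finder succeeds, then
$u\in\mathcal R$. A good seed therefore lies in $\mathcal R$ with probability
at least $2/3$. Two good seeds both lie there with probability at least $1/3$.
Consequently,
\[
 K(u,u')\geq\frac{\kappa}{|\Omega_f|}\quad\text{for good }u,u',
 \qquad\kappa=\frac1{24T}.
\]

Run two copies $U_k,U_k'$ from independent stationary starts. Use a Markovian
coupling that keeps them together after they meet. When both are good, the
minorization lets them meet at the next step with probability at least
$\kappa(1-b_f)$. Put $c_k=\Pr(U_k\neq U_k')$. By stationarity, the copies are
distinct and both good with probability at least $c_k-2b_f$. If $b_f\leq1/2$,
then $c_{k+1}\leq c_k-(\kappa/2)(c_k-2b_f)$, and hence
\[
 c_k\leq2b_f+(1-\kappa/2)^k .
\]
This bound is trivial if $b_f>1/2$.

The second copy is independent of $U_0$, so
\[
 \operatorname{Cov}\{H(U_0),H(U_k)\}
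 =\E\bigl[H(U_0)\{H(U_k)-H(U_k')\}\bigr]\leq c_k .
\]
Summing covariances gives
\[
 \E\{(A-p_F)^2\mid F=f\}
 \leq2b_f+\frac2B\sum_{k\geq0}(1-\kappa/2)^k=2b_f+\frac{96T}B .
\]
Average over $F$ and apply \eqref{eq:risk}. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte
Carlo methods. \emph{J. R. Stat. Soc. B} 72, 269--342.

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for
efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725.

Bellare, M., Hofheinz, D. and Yilek, S. (2009). Possibility and impossibility
results for encryption and commitment secure under selective opening.
\emph{EUROCRYPT 2009}.

Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone
functions. \emph{CRYPTO '88}.

Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification.
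\emph{IEEE Trans. Inform. Theory} 13, 21--27.

Damg{\aa}rd, I. and Nielsen, J. B. (2002). Perfect hiding and perfect binding
universally composable commitment schemes with constant expansion factor.
\emph{CRYPTO 2002}.

Goldreich, O. (2001). \emph{Foundations of Cryptography: Basic Tools}.
Cambridge University Press.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion
posterior sampling is computationally intractable. arXiv:2402.12727.

Haitner, I., Hoch, J. J., Reingold, O. and Segev, G. (2015). Finding collisions
in interactive protocols: tight lower bounds on the round and communication
complexities of statistically hiding commitments. \emph{SIAM J. Comput.} 44,
193--242.

H{\aa}stad, J., Impagliazzo, R., Levin, L. A. and Luby, M. (1999). A
pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28,
1364--1396.

Healy, A., Vadhan, S. and Viola, E. (2006). Using nondeterminism to amplify
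hardness. \emph{SIAM J. Comput.} 35, 903--931.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems.
\emph{FOCS 1995}.

Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for
complexity based cryptography. \emph{FOCS 1989}.

Naor, M. (1991). Bit commitment using pseudorandomness. \emph{J. Cryptology} 4,
151--158.

Naor, M. and Yung, M. (1989). Universal one-way hash functions and their
cryptographic applications. \emph{STOC 1989}.

O'Donnell, R. (2004). Hardness amplification within NP. \emph{J. Comput. System
Sci.} 69, 68--94.

Rompel, J. (1990). One-way functions are necessary and sufficient for secure
signatures. \emph{STOC 1990}.

Shamir, A. (1979). How to share a secret. \emph{Commun. ACM} 22, 612--613.

Xu, Z. (2026). Information--computation inversion in pseudo-marginal MCMC.
arXiv:2608.19718.

Yao, A. C. (1982). Theory and applications of trapdoor functions. \emph{FOCS
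1982}.

Zappa, E., Holmes-Cerfon, M. and Goodman, J. (2018). Monte Carlo on manifolds:
sampling densities and integrating functions. \emph{Comm. Pure Appl. Math.} 71,
2609--2647.

\endgroup
\end{document}
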